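# The Optimal Number of Matrix–Vector Products for the Logarithm and Fractional Powers of Sectorial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix $0<\theta<\pi/2$, and consider matrices $A$ of arbitrary size whose numerical range lies in $\{w: 1\le \operatorname{Re}w\le\kappa,\ |\arg w|\le\theta\}$. We determine how many products with $A$ and $A^*$ are needed, in exact arithmetic and in the worst case, to compute $\log(A)\beta$ or $A^\eta\beta$ (with fixed $0<|\eta|<1$) to accuracy $\varepsilon\|\beta\|$. For all sufficiently large $\kappa$ and $L=\log(1/\varepsilon)$, the answer is, up to constant factors,
$$\sqrt\kappa\,L\,\min\{L,\kappa^{\alpha}\}^{\theta/\pi},\qquad \alpha=\frac{\pi}{2(\pi-\theta)}.$$
The upper bound comes from a shift-and-invert recurrence with a fixed inner tolerance. The lower bound holds for all adaptive randomized algorithms. For deterministic algorithms, the bilinear form $\beta^*\log(A)\beta$ has the same complexity. Since $O(\sqrt\kappa L)$ products suffice for $A^{-1}\beta$, the logarithm is strictly harder than the inverse on this class.

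**Keywords:** matrix logarithm; fractional power; numerical range; Krylov subspace; matrix–vector complexity

**MSC:** 65F60; 65Y20; 47A12

## 1. Introduction

Vectors $f(A)\beta$ and bilinear forms $\beta^*f(A)\beta$ are needed in fractional differential equations, lattice field theory and statistics [2,3]. When $A$ is large, their cost is commonly measured by the number of matrix–vector products. For symmetric positive definite $A$ with spectrum in $[1,\kappa]$, Gu, Srivastava and Liu [1] bounded the errors of the Lanczos approximations to $\log(A)\beta$, $\beta^T\log(A)\beta$, $A^{-1/2}\beta$ and $\beta^TA^{-1}\beta$. Their bounds give accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps, with a small advantage for the logarithm over the inverse. They asked what happens for nonsymmetric matrices and pointed to polynomial approximation on complex domains.

We answer this question for sectorial matrices. Fix $\theta\in(0,\pi/2)$ and put
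$$\Sigma=\{\rho e^{i\vartheta}:\rho\ge0,\ |\vartheta|\le\theta\},\qquad \Omega_\kappa=\{w\in\Sigma:1\le\operatorname{Re}w\le\kappa\},\qquad \alpha=\frac{\pi}{2(\pi-\theta)}\in(\tfrac12,1).$$
We assume that the numerical range $\mathcal W(A)=\{x^*Ax:\|x\|=1\}$ lies in $\Omega_\kappa$ and that $\|\beta\|=1$. Discretizations of coercive nonsymmetric elliptic operators are of this type after scaling [4]. The functions considered are
$$f(w)=f(1)+\int_0^\infty\Big(\frac1{1+t}-\frac1{w+t}\Big)d\nu(t),\qquad \int_0^\infty\frac{d\nu(t)}{(1+t)^2}<\infty,\tag{1}$$
where $f(1)$ is real and $\nu$ is a positive measure. For the lower bounds we also require
$$d\nu(t)\ge c\,dt\ \text{ on }[1,2]\quad\text{for some }c>0.\tag{2}$$
Both conditions hold for $\log w$, where $d\nu=dt$. They also hold for $w^\eta/\eta$ with $0<|\eta|<1$, where $d\nu=\frac{\sin\pi\eta}{\pi\eta}t^\eta dt$.

An *algorithm* knows $\theta,\kappa,f,\varepsilon$ and $\beta$. It accesses $A$ only through adaptively chosen products $x\mapsto Ax$ and $x\mapsto A^*x$. Arithmetic is exact, only products are counted, and the size of $A$ is unrestricted. We write $L=\log(1/\varepsilon)$.

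Existing techniques give two upper bounds. The Arnoldi method is analyzed through Faber polynomials [5,6], and polynomial approximation on $\Omega_\kappa$ leads to $O(\kappa^\alpha L)$ products. Alternatively, one can apply quadrature to a resolvent integral [4,8] and solve each shifted system separately, preconditioning with the Hermitian part [9,10]. With polynomial inner solves this leads to $O(\sqrt\kappa L^2)$ products. Inexact shift-and-invert methods are studied in [11,12], with inner tolerances that depend on the target accuracy.

Lower bounds for deterministic linear solvers are classical [13]. Building on [14], Dereziński, Epperly and Meyer [15] proved lower bounds for randomized algorithms, including bounds for matrix functions. Their hard matrices are symmetric, so on our class they cannot give more than order $\sqrt\kappa L$. Chen, Epperly, Mahoney, Meyer and Urschel [7] showed that $\kappa^\alpha L$ is the optimal order for linear systems with normal matrices and spectrum in an annular sector of half-angle $\theta$, provided that $A^*$ is not available.

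We prove that the optimal order for $f(A)\beta$ is
$$\mathcal C(\kappa,L):=\sqrt\kappa\,L\,\min\{L,\kappa^\alpha\}^{\theta/\pi}=\begin{cases}\sqrt\kappa\,L^{1+\theta/\pi},&L\le\kappa^\alpha,\\ \kappa^\alpha L,&L\ge\kappa^\alpha.\end{cases}$$
Theorem 1 gives a deterministic algorithm of this cost under (1). Theorem 2 gives the matching lower bound for randomized algorithms under (1) and (2), for all large $\kappa$ and $L$, with no relation assumed between the two. Theorem 3 gives the same lower bound for $\beta^*f(A)\beta$ and deterministic algorithms.

Thus the factor $\sqrt\kappa$ of the symmetric theory survives, and the angle appears in the exponent of $L$. When $\kappa$ and $L$ are both large, the lower bound exceeds the degree needed to approximate $f(A)$ by a polynomial in $A$ and $A^*$ (Remark 2). It therefore cannot come from a degree argument.

Section 2 describes the method. Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes. Throughout, $c$, $C$, $C_i$ and the constants in $O(\cdot)$ are positive and depend only on $\theta$ and $f$. We write $A+t$ for $A+tI$.

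## 2. Approximation of $\log(A)\beta$, $\beta^*\log(A)\beta$ and $A^\eta\beta$

By (1), it suffices to approximate $(A+t)^{-1}\beta$ for all $t\ge0$. A dyadic rescaling will reduce this to $t\in[0,1]$. Put
$$p=\frac1\alpha=2-\frac{2\theta}\pi,\qquad c_0=\frac1{2\cdot8^{p/(p-1)}+8},\qquad m_0=(2^p+1/c_0)^{1/p}>4.$$
For an integer $m\ge m_0$, define for $|z|<1$
$$\varphi(z)=c_0\big(m^p(1-z)^p-2^p\big)=\sum_{j\ge0}\varphi_jz^j,\qquad \chi(z)=(1-z)^3\exp\Big(1-\frac1{1-z}\Big)=\sum_{j\ge0}\chi_jz^j.$$
Then $\chi_0=1$ and $\varphi_0\ge\max\{1,c_0m^p/2\}$.

Let $A_0=A+\varphi_0$. Let $P$ be the approximate inverse of $A_0$ given by Lemma 2 below, with the fixed tolerance $\delta=1/2001$. For $j=0,1,\dots,m^2$, compute
$$g_j=\delta_{j0}\beta-\sum_{i=1}^j(\varphi_ix_{j-i}+\chi_ir_{j-i}),\qquad x_j=Pg_j,\qquad r_j=g_j-A_0x_j,\tag{3}$$
where $\delta_{j0}$ is the Kronecker symbol. For $t\in[0,1]$, we approximate $(A+t)^{-1}\beta$ by
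$$\tilde x_t=\sum_{j=0}^{m^2}z_t^jx_j,\qquad z_t=1-\frac{(2^p+t/c_0)^{1/p}}m.\tag{4}$$
Note that $\varphi(z_t)=t$.

The recurrence (3) matches Taylor coefficients in the identity
$$(A+\varphi(z))x(z)+\chi(z)r(z)=\beta.\tag{5}$$
The inner residuals $r_j$ need not be small. They are fed back in such a way that they enter (5) with the factor $\chi$, which is exponentially small at every point $z_t$.

This use of feedback is borrowed from noise shaping in sigma-delta quantization [17]. The coefficients of $\varphi$ are essentially those of a fractional difference [16], and the stability proof is a small-gain argument [18].

## 3. Main Results

We begin with eight lemmas. The first four serve the upper bound. Let $G(\cdot,\cdot)$ be the Green function of the complement of $\Omega_\kappa$ in the Riemann sphere.

**Lemma 1** ([6]). *If $\mathcal W(A)\subset\Omega_\kappa$ and $t\ge0$, then $k$ steps of GMRES for $(A+t)x=\beta$, started at zero, give a residual of norm at most $3e^{-kG(-t,\infty)}$.*

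The next lemma is a polynomial form of preconditioning by the Hermitian part [9,10].

**Lemma 2.** *Let $\mathcal W(A_0)\subset\Sigma$, and let the spectrum of $H=(A_0+A_0^*)/2$ lie in $[\lambda,\Lambda]$ with $\lambda>0$. Put $\|g\|_*=\|H^{-1/2}g\|$. Then*
$$\|A_0^{-1}g\|\le\lambda^{-1/2}\|g\|_*,\qquad\|g\|_*\le\lambda^{-1/2}\|g\|.\tag{6}$$
*For $0<\delta\le1/2$ there is a polynomial $P$ in $A_0$ and $A_0^*$, depending only on $\theta,\lambda,\Lambda,\delta$, such that $\|g-A_0Pg\|_*\le\delta\|g\|_*$ for all $g$. It can be applied with $O(\sqrt{\Lambda/\lambda}\log(1/\delta))$ products.*

**Proof.** We have $A_0=H^{1/2}(I+iN)H^{1/2}$ with $N$ Hermitian and $\|N\|\le\tan\theta$. This gives (6).

Chebyshev approximation provides a polynomial $q$ of degree $O(\sqrt{\Lambda/\lambda})$ with $\|I-Hq(H)\|\le(1-\sin\theta)/2$. The step $x\leftarrow x+\cos^2\theta\,q(H)(g-A_0x)$ multiplies $H^{-1/2}(g-A_0x)$ by
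$$I-\cos^2\theta\,(I+iN)Hq(H).$$
Since $\|I-\cos^2\theta\,(I+iN)\|\le\sin\theta$ and $\|\cos^2\theta\,(I+iN)\|\le1$, this matrix has norm at most $(1+\sin\theta)/2$. Hence $O(\log(1/\delta))$ steps from $x=0$ suffice. □

**Lemma 3.** *If $|z|\le1-1/m$, then $\operatorname{dist}(-\varphi(z),\Omega_\kappa)\ge c_0m^p|1-z|^3/8$.*

**Proof.** Put $s=m(1-z)$ and $d=|s|^{p-1}\operatorname{Re}s$. Note that $\operatorname{Re}s\ge1$. The angle between $-s^p$ and $\Sigma$ is $p(\pi/2-|\arg s|)$, so
$$\operatorname{dist}(-s^p,\Sigma)\ge|s|^p\cos(\arg s)=d.$$
If $d\ge8$, the required distance is at least $c_0(d-4)\ge c_0d/2$. If $d<8$, then $|s|^{p-1}<8$ and $|\varphi(z)|\le1/2$, so the distance is at least $1/2\ge c_0d/2$. Finally, $\operatorname{Re}(1-z)\ge|1-z|^2/2$ and $|1-z|\le2$ give $d\ge m^p|1-z|^3/4$. □

**Lemma 4.** *Let $\kappa>1$, $L\ge1$ and $\mathcal W(A)\subset\Omega_\kappa$. With $O(\mathcal C(\kappa,L))$ products in total, one can form vectors $\tilde x_t$, continuous in $t$, such that $\|\tilde x_t-(A+t)^{-1}\beta\|\le e^{-L}$ for all $t\in[0,1]$.*

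**Proof.** Put $\rho=1-1/m$. For $t\in[0,1]$ we have $0\le z_t\le1-2/m\le\rho^2$.

*Case $L\le\kappa^\alpha$.* We use (3) and (4), applying Lemma 2 with $\lambda=\varphi_0$ and $\Lambda=\varphi_0+\kappa$. For $|z|\le\rho$, let
$$K(z)=A_0(A+\varphi(z))^{-1}=I+(\varphi_0-\varphi(z))(A+\varphi(z))^{-1}.$$
We have $|\varphi_0-\varphi(z)|\le5c_0m^p\le10\varphi_0$. The resolvent norm is at most the reciprocal of the distance to the numerical range, so Lemma 3 gives
$$\|K(z)\|\le1+40|1-z|^{-3}\le48|1-z|^{-3}.$$
Writing $K=I+(\varphi_0-\varphi)KA_0^{-1}$ and using (6), we obtain for the induced norm
$$\|K(z)\|_*\le1+10\|K(z)\|\le500|1-z|^{-3}.$$
Also $|\chi(z)|\le\sqrt e\,|1-z|^3$, because $\operatorname{Re}\frac1{1-z}\ge\frac12$. Therefore
$$\|K(z)\|_*\le500m^3,\qquad\|\chi(z)K(z)\|_*\le1000\qquad(|z|\le\rho).\tag{7}$$

Put $r(z)=\sum_{j\le m^2}r_jz^j$ and define $x(z)$ by (5). This function is analytic near the disc $|z|\le\rho$. By (3), its Taylor coefficients of order at most $m^2$ are the computed vectors $x_j$. We denote its later coefficients by $x_j$ as well.

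For a vector-valued power series $y$, let $[y]^2=\sum_j\rho^{2j}\|y_j\|_*^2$. The choice of $\delta$ gives $\|r_j\|_*\le\|A_0x_j\|_*/2000$, and hence $[r]\le[A_0x]/2000$. Since $A_0x=K\beta-\chi Kr$, Parseval's identity and (7) give
$$[A_0x]\le500m^3+1000[r]\le500m^3+\tfrac12[A_0x].$$
Thus $[A_0x]\le1000m^3$. By (6), both $\|x_j\|$ and $\|A_0^{-1}r_j\|$ are at most $1000m^3\rho^{-j}$.

Evaluating (5) at $z_t$ yields
$$(A+t)^{-1}\beta-\tilde x_t=\sum_{j>m^2}z_t^jx_j+\chi(z_t)K(z_t)A_0^{-1}r(z_t).$$
The sum has norm at most $1000m^4e^{-m}$. The last term has norm at most $48e^{1-m/m_0}\cdot1000m^4$. Hence $m=\lceil CL\rceil$ gives the required accuracy. The number of products is
$$O\big(m^2\sqrt{1+\kappa/\varphi_0}\big)=O\big(L^2+\sqrt\kappa L^{2-p/2}\big)=O\big(\sqrt\kappa L^{1+\theta/\pi}\big),$$
where we used $L^{p/2}\le\sqrt\kappa$.

*Case $L>\kappa^\alpha$.* Choose $m\ge m_0$ with $m=O(\kappa^\alpha)$ and $\varphi_0\ge2\kappa\sec\theta$. By Lemma 3, $-\varphi$ maps the disc $|z|<\rho$ into the complement of $\Omega_\kappa$. Lindelöf's principle gives
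$$G(-t,-\varphi_0)\ge\log(\rho/z_t)\ge1/m\qquad(0\le t\le1).$$
The function $G(-t,\cdot)$ is positive and harmonic on $\{|w|>\kappa\sec\theta\}\cup\{\infty\}$. By Harnack's inequality, $G(-t,\infty)\ge1/(3m)$.

Since $\|(A+t)^{-1}\|\le1$, Lemma 1 shows that $O(\kappa^\alpha L)$ GMRES steps suffice. All shifts share one Krylov subspace, so the same products serve every $t$. □

The remaining four lemmas serve the lower bound. We shall build an operator in which a slowly decaying component sees almost the same shift for all bounded $t$, while a second component keeps the solutions for different $t$ independent. The following function produces the almost constant shift.

**Lemma 5.** *For $R\ge1$, let*
$$\tau(s)=s\exp\big(1-(1+R/s)^\alpha\big).$$
*There is a finite complex measure $\sigma$ on $\{\xi\in\Sigma:|\xi|\le2R\}$ such that*
$$\tau(s)=s-\alpha R+\int\frac{d\sigma(\xi)}{\xi+s}\quad(s>0),\qquad\int\frac{d|\sigma|(\xi)}{d(\xi)}\le C_1R,\tag{8}$$
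*where $d(\xi)=\operatorname{dist}(\xi,\mathbb C\setminus\Sigma)$.*

**Proof.** Let $\Gamma$ be the positively oriented closed curve
$$\xi=2R\rho\,e^{\pm i\theta(1-\rho^\alpha)},\qquad0\le\rho\le1.$$
It encloses $(0,R]$, and $\tau(-\xi)$ is analytic off $[0,R]$.

Suppose that $\xi$ lies on or outside $\Gamma$ and that $|\xi|=2R\rho$ with $0<\rho\le1$. Then
$$\alpha|\arg(1-R/\xi)|\le\alpha(\pi-|\arg\xi|)\le\pi/2+\theta\rho^\alpha.$$
Consequently $\operatorname{Re}(1-R/\xi)^\alpha\ge-(3/(2\rho))^\alpha\theta\rho^\alpha\ge-3$, and $|\tau(-\xi)|\le e^4|\xi|$.

Thus $\tau(-\xi)+\xi+\alpha R$ is analytic outside $\Gamma$ and continuous up to $\Gamma$, and it vanishes at infinity. Cauchy's formula gives the identity in (8) with $d\sigma=-\tau(-\xi)\,d\xi/(2\pi i)$ on $\Gamma$.

On $\Gamma$ we have $d(\xi)=|\xi|\sin(\theta\rho^\alpha)$ and $|d\xi|\le6R\,d\rho$. The second integral in (8) is therefore at most $CR\int_0^1\rho^{-\alpha}d\rho$, and $\alpha<1$. □

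From now on, $\kappa$ and $L$ are larger than suitable constants. Set
$$\mu=\frac\kappa{10},\quad C_2=\frac{8(C_1+1)}{\sin\theta},\quad R=\min\Big\{L^{1/\alpha},\frac\mu{4C_2}\Big\},\quad h=\sqrt{\frac{C_2R}\mu}\le\frac12,\quad a=\sqrt{1-h}.$$
In particular, $R$ exceeds any prescribed constant.

Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words in the letters $0$ and $1$. Let $e$ be the basis vector of the empty word, and let $S_i$ be the isometry that prefixes the letter $i$. Then $S_i^*S_j=\delta_{ij}I$ and $S_i^*e=0$. Define
$$D=I-aS_0^*,\qquad\Psi=(aI-S_0^*)D^{-1},\qquad Z=\sqrt h\,S_1^*D^{-1}.$$
The pair $(\Psi,Z)$ is the image of $(S_0^*,S_1^*)$ under an automorphism of the ball, a standard construction on this Fock space [19]. For $u\in\mathcal F$,
$$\|Du\|^2-\|(aI-S_0^*)u\|^2=h\big(\|u\|^2-\|S_0^*u\|^2\big)\ge h\|S_1^*u\|^2.$$
Hence $\Psi$ and $Z$ are contractions. Since $1-a\ge h/2$, we also have
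$$\|S_1^*u\|\le h^{-1/2}\|Du\|,\qquad\|u\|\le2h^{-1}\|Du\|.\tag{9}$$

Let $\mathcal E=\mathbb C^2\oplus L^2(|\sigma|)$. Elements of $\mathcal E\otimes\mathcal F$ are triples $(u,y,g)$ with $u,y\in\mathcal F$ and $g\in L^2(|\sigma|;\mathcal F)$. Define the unit vector $b=(0,e,0)$ and the bounded operator $\mathcal A=2I+\mathcal B$, where
$$\mathcal B\begin{pmatrix}u\\y\\g\end{pmatrix}=\begin{pmatrix}\mu D^*Du-\alpha Ru-\gamma_1S_1y+\int g\,d\sigma\\y-\gamma_2u\\\xi g(\xi)-u\end{pmatrix},\qquad\gamma_1=\frac{\sin\theta}2\sqrt{\mu h},\quad\gamma_2=\frac{\sin\theta}4\sqrt\mu\,h.\tag{10}$$

**Lemma 6.** *We have $\mathcal W(\mathcal A)\subset\{w\in2+\Sigma:\operatorname{Re}w\le\kappa-1\}$. For $t\ge0$, write the second component of $(\mathcal A+t)^{-1}b$ as $v_t/(t+3)$. Then*
$$\|v_t\|\le2,\qquad\langle v_t,e\rangle=1,\qquad\Psi(v_t-e)=\psi(t)(v_t-e),\qquad Zv_t=\omega(t)v_t.\tag{11}$$
*Here $\psi$ is increasing, $0<\psi<a$, $\psi(12)\le\exp(-R^\alpha/15)$, and*
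$$\omega(t)=\frac{\sin^2\theta}{8(t+3)}\Big(1-\frac{\psi(t)}a\Big)\big(1-a\psi(t)\big).\tag{12}$$

**Proof.** Let $x=(u,y,g)$ and $T=\sqrt\mu\,\|Du\|$. Then
$$\langle\mathcal Bx,x\rangle=T^2+\|y\|^2+\int\xi\|g(\xi)\|^2d|\sigma|+E,$$
where
$$|E|\le R\|u\|^2+\big(\gamma_1\|S_1^*u\|+\gamma_2\|u\|\big)\|y\|+2\int\|g(\xi)\|\|u\|\,d|\sigma|.$$
Use $2\|g\|\|u\|\le d(\xi)\|g\|^2+\|u\|^2/d(\xi)$, together with (8) and (9). This gives
$$|E|\le\sin\theta\,\big(\tfrac12T^2+T\|y\|\big)+\int d(\xi)\|g\|^2d|\sigma|\le\sin\theta\,\big(T^2+\|y\|^2\big)+\int d(\xi)\|g\|^2d|\sigma|.$$
The convex cone $\Sigma$ contains the disc of radius $\sin\theta$ about $1$ and the disc of radius $d(\xi)$ about $\xi$. Hence $\langle\mathcal Bx,x\rangle\in\Sigma$. Moreover,
$$|\langle\mathcal Bx,x\rangle|\le2T^2+2\|y\|^2+4R\|g\|_{L^2}^2\le8\mu\|x\|^2.$$
Since $2+8\mu\le\kappa-1$, the first claim follows.

Now let $(u,y,g)=(\mathcal A+t)^{-1}b$ and $\tau=\tau(t+2)$. The third row of (10) gives $g(\xi)=u/(\xi+t+2)$. By (8), the other two rows become
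$$\mu D^*Du+\tau u=\gamma_1S_1y,\qquad v_t=(t+3)y=e+\gamma_2u.\tag{13}$$
Let $\zeta\in(0,a)$ be the unique solution of $\tau=\mu(1-a\zeta)(a-\zeta)/\zeta$. Applying $S_0^*$ to the first equation gives
$$0=\big(\mu(S_0^*-a)(I-aS_0^*)+\tau S_0^*\big)u=-\mu a\,(S_0^*-\zeta^{-1})(S_0^*-\zeta)u.$$
As $S_0^*-\zeta^{-1}$ is invertible, $S_0^*u=\zeta u$. The first equation in (13) now reads
$$\frac{\mu a(1-a\zeta)}\zeta\,(u-\zeta S_0u)=\gamma_1S_1y.$$
It follows that $\langle u,e\rangle=0$ and $S_1^*u=\gamma_1\zeta y/(\mu a(1-a\zeta))$. Since $Ze=0$, the three equalities in (11) hold with
$$\psi=\frac{a-\zeta}{1-a\zeta},\qquad\omega=\frac{\gamma_1\gamma_2\sqrt h\,\zeta}{\mu a(1-a\zeta)^2(t+3)}.$$
Substituting $\zeta=(a-\psi)/(1-a\psi)$ gives (12). The bound $\|v_t\|\le2$ follows from $\|(\mathcal A+t)^{-1}\|\le1/(t+2)$.

Finally, $\tau(t+2)$ increases with $t$, so $\zeta$ decreases and $\psi$ increases. Also
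$$\psi=\frac{\tau\zeta}{\mu(1-a\zeta)^2}\le\frac\tau{\mu h^2}\le\tau.$$
Thus $\psi(12)\le14\exp(1-(R/14)^\alpha)\le\exp(-R^\alpha/15)$ for large $R$. □

Call a finite-dimensional subspace $V\subset\mathcal F$ *admissible* if it contains $e$, consists of finite combinations of words, and is invariant under $S_0^*$ and $S_1^*$. Measuring cost by the dimension of such a space is in the spirit of Nisan's lower bounds for noncommutative computation [20]. The next lemma is the central estimate.

**Lemma 7.** *Assume (1) and (2). If $V$ is admissible and $\operatorname{dist}(f(\mathcal A)b,\mathcal E\otimes V)\le3e^{-L}$, then $\dim V\ge c\,\mathcal C(\kappa,L)$.*

**Proof.** The restriction of $S_0^*$ to $V$ is nilpotent. Hence $V$ is invariant under $\Psi$ and $Z$, and
$$\det(\Psi|_V)=a^{\dim V}.\tag{14}$$
We show that a power of $\Psi|_V$ has many small singular values.

By Lemma 6, $\omega$ is decreasing and takes values in $(0,1)$. The product of the last two factors in (12) is decreasing and is at least $1/2$ on $[0,2]$. Therefore
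$$\omega(2)\ge c,\qquad\omega(12)\le\omega(2)/3,\qquad|\omega(t)-\omega(t')|\ge c|t-t'|\quad(t,t'\in[1,2]).\tag{15}$$
The measure $d\tilde\nu=\omega(t)\,d\nu/(t+3)$ has mass at most $C$ and dominates $c\,dt$ on $[1,2]$. Applying $-Z$ to the second component of $f(\mathcal A)b$ gives
$$y_*=\int v_t\,d\tilde\nu(t),\qquad\operatorname{dist}(y_*,V)\le3e^{-L}.$$

Let $m,J\ge1$ be integers. For a polynomial $q$ of degree less than $m$, put
$$X_q=(I-ee^*)Z^Jq(Z)y_*=\int\omega^Jq(\omega)(v_t-e)\,d\tilde\nu.$$
Normalize $q$ so that the absolute values of its coefficients sum to $1$. The operator applied to $y_*$ is then a contraction that preserves $V$, so
$$\operatorname{dist}(X_q,V)\le3e^{-L}.\tag{16}$$

We next bound $\|X_q\|$ from below. For $s\in[0,1]$, interpolate $q$ at the points $\omega(t_j)$, where $t_j=1+(j+s)/m$ and $0\le j<m$. By (15), the absolute values of the coefficients of the $j$th Lagrange polynomial sum to at most
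$$\frac{(2m/c)^{m-1}}{j!\,(m-1-j)!}\le e^{Cm}.$$
Thus $\sum_j|q(\omega(t_j))|\ge e^{-Cm}$. Integration over $s$ and the Cauchy–Schwarz inequality give $\int_1^2|q(\omega(t))|^2dt\ge e^{-Cm}$, with a new $C$. Let $\bar q$ have the conjugate coefficients of $q$. By (11),
$$\|X_q\|\ge|\langle\bar q(Z)ZX_q,e\rangle|=\int\omega^{J+1}|q(\omega)|^2d\tilde\nu\ge\omega(2)^Je^{-C_3m},\tag{17}$$
where $C_3$ does not depend on $J$ or $m$.

For an integer $\ell\ge1$, splitting the integral at $t=12$ gives
$$\|\Psi^\ell X_q\|\le2\int\omega^J\psi^\ell\,d\tilde\nu\le C\big(e^{-\ell R^\alpha/15}+3^{-J}\omega(2)^J\big).\tag{18}$$
Take
$$J=\lceil(C_3+2)m\rceil,\qquad\ell=\lceil C_4m/R^\alpha\rceil,\qquad m=\lfloor L/C_5\rfloor,$$
with $C_4$ and $C_5$ sufficiently large. Since $\omega(2)\ge c$, the estimates (16)–(18) imply
$$\operatorname{dist}(X_q,V)\le e^{-2m}\|X_q\|,\qquad\|\Psi^\ell X_q\|\le Ce^{-2m}\|X_q\|.$$
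By homogeneity, these inequalities hold on the whole space $\{X_q:\deg q<m\}$, which has dimension $m$ by (17).

For large $m$, the orthogonal projection of this space onto $V$ is an $m$-dimensional subspace on which $\|\Psi^\ell v\|\le e^{-m}\|v\|$. The contraction $\Psi^\ell|_V$ therefore has $m$ singular values that are at most $e^{-m}$. By (14),
$$a^{\ell\dim V}\le e^{-m^2}.$$
We have $\log(1/a)\le h$. Also $\ell\le CL/R^\alpha$, because $R^\alpha\le L$. Hence
$$\dim V\ge\frac{m^2}{\ell h}\ge c\sqrt\kappa\,L\,R^{\alpha-1/2}.$$
Since $\alpha-\frac12=\alpha\theta/\pi$ and $R^\alpha\ge c\min\{L,\kappa^\alpha\}$, the lemma follows. □

The last lemma passes to finite matrices and arbitrary algorithms. As in [14,15], the instance is hidden by a random rotation.

**Lemma 8.** *Assume (1) and (2). There are a random matrix $\hat A$, with $\mathcal W(\hat A)\subset\mathcal W(\mathcal A)$, and a random unit vector $\hat\beta$ with the following property. Run any randomized algorithm that uses $k\le c\,\mathcal C(\kappa,L)$ products on $(\hat A,\hat\beta)$, and let $\mathcal S$ be the span of its query vectors and its output vector. Then, with probability at least $0.9$,*
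$$\operatorname{dist}(f(\hat A)\hat\beta,\mathcal S)>e^{-L}.$$

**Proof.** We may take $k=\lfloor c\,\mathcal C(\kappa,L)\rfloor$, with $c$ so small that $k+1$ is below the bound of Lemma 7.

*One product adds at most one dimension.* Let $V$ be admissible and $x\in\mathcal E\otimes V$. By (10), $\mathcal Ax$ lies in $\mathcal E\otimes V'$, where
$$V'=V+\mathbb C\,(S_0v+S_1v')\quad\text{for some }v,v'\in V.$$
The space $V'$ is admissible. The same statement holds for $\mathcal A^*x$.

*Truncation.* Let $\mathcal F_N$ be spanned by the words of length at most $N$. Let $\mathcal E_N\supset\mathbb C^2$ be increasing finite-dimensional subspaces with dense union in $\mathcal E$. Let $A_N$ be the compression of $\mathcal A$ to $\mathcal E_N\otimes\mathcal F_N$, so that $\mathcal W(A_N)\subset\mathcal W(\mathcal A)$.

By coercivity and Céa's lemma, $(A_N+t)^{-1}b\to(\mathcal A+t)^{-1}b$. The integrand of (1) at $A_N$ has norm at most $\|\mathcal A-I\|(1+t)^{-2}$, so $f(A_N)b\to f(\mathcal A)b$. By Lemma 7, we can fix $N>k+1$ such that
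$$\operatorname{dist}(f(A_N)b,\mathcal E_N\otimes V)>2e^{-L}\quad\text{for all admissible }V\text{ with }\dim V\le k+1.\tag{19}$$
Such spaces involve only words of length at most $k$. Indeed, deleting the letters of a longest word one at a time produces independent vectors of $V$. Hence the one-dimension property holds on these spaces for $A_N$ and $A_N^*$ as well.

*Rotation.* Let $U$ be a Haar unitary on $\mathcal F_N\otimes\mathbb C^n$, with $n$ to be chosen, and let $e_1$ be the first coordinate vector of $\mathbb C^n$. Put
$$\hat U=I_{\mathcal E_N}\otimes U,\qquad\hat A=\hat U(A_N\otimes I_n)\hat U^*,\qquad\hat\beta=\hat U(b\otimes e_1).$$
Let $d=\dim\mathcal E_N$. A product is evaluated by applying $U^*$ to the $d$ components of the query, then $A_N\otimes I_n$ or its adjoint, and then $U$ to the $d$ components of the result. At the end we also apply $U^*$ to the components of the output.

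We sample $U$ as it is needed. Draw $(k+1)d$ independent standard complex Gaussian vectors in $\mathcal F_N\otimes\mathbb C^n$. Let $\mathcal D$ be the subspace on which $U$ has been defined so far; initially it is spanned by $e\otimes e_1$.

- To apply $U$ to a vector outside $\mathcal D$, map its normalized component in $\mathcal D^\perp$ to a uniformly random unit vector of $(U\mathcal D)^\perp$.
- To apply $U^*$ to a vector outside $U\mathcal D$, map its normalized component in $(U\mathcal D)^\perp$ to the normalized projection onto $\mathcal D^\perp$ of the next unused Gaussian vector.

Conditionally on the values already revealed, a Haar unitary is a uniformly random isometry from $\mathcal D^\perp$ onto $(U\mathcal D)^\perp$. This procedure, completed by such an isometry, therefore has the correct distribution.

Let $Q\subset\mathbb C^n$ be the smallest subspace for which $\mathcal F_N\otimes Q$ contains all the Gaussian vectors. Its law is unitarily invariant, and its dimension is at most $(k+1)d\dim\mathcal F_N$. For large $n$, Markov's inequality gives $\operatorname{dist}(e_1,Q)\ge1/2$ with probability at least $0.9$.

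The space $\mathcal E_N\otimes\mathcal F_N\otimes Q$ is invariant under $A_N\otimes I_n$ and its adjoint. By induction, after $j$ products,
$$\mathcal D\subset V\otimes e_1+\mathcal F_N\otimes Q\quad\text{for an admissible }V\text{ with }\dim V\le j+1.$$
Applications of $U^*$ preserve this inclusion. Thus, at the end, $\hat U^*\mathcal S\subset\mathcal E_N\otimes(V\otimes e_1+\mathcal F_N\otimes Q)$ with $\dim V\le k+1$. Projecting the last tensor factor onto $Q^\perp$ gives
$$\operatorname{dist}(f(\hat A)\hat\beta,\mathcal S)\ge\operatorname{dist}(f(A_N)b,\mathcal E_N\otimes V)\cdot\operatorname{dist}(e_1,Q).$$
Together with (19), this proves the lemma. □

We can now prove the three theorems.

**Theorem 1.** *Let $f$ satisfy (1), and let $\kappa>1$ and $L=\log(1/\varepsilon)\ge1$. There is a deterministic algorithm with $O(\mathcal C(\kappa,L))$ products that computes $f(A)\beta$, and hence $\beta^*f(A)\beta$, with error at most $\varepsilon$ whenever $\mathcal W(A)\subset\Omega_\kappa$ and $\|\beta\|=1$.*

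**Proof.** We have $\|A-I\|\le M:=2\kappa\sec\theta$. Let $J$ be the least integer with $2^J\ge2M$. For $0\le j<J$, the matrix $B_j=2^{-j}(A+2^j-1)$ has its numerical range in $\Omega_{\kappa_j}$, where
$$\kappa_j=1+2^{-j}(\kappa-1)\le\min\{\kappa,C2^{-j}\kappa\}.$$
If $2^j\le1+t<2^{j+1}$, then $(A+t)^{-1}=2^{-j}(B_j+t')^{-1}$ with $t'\in[0,1)$. Apply Lemma 4 to $B_j$, with $L+j$ in place of $L$. This produces vectors $\tilde x_t$ with
$$\|\tilde x_t-(A+t)^{-1}\beta\|\le2^{-j}e^{-L-j}\le4e^{-L}(1+t)^{-2}.\tag{20}$$
The total cost is at most
$$C\sum_{j<J}\mathcal C(\kappa_j,L+j)\le C\sum_{j\ge0}2^{-j/2}(1+j)^2\,\mathcal C(\kappa,L)=O(\mathcal C(\kappa,L)).$$

For $1+t\ge2^J$, take $\tilde x_t=\sum_{i=0}^n(1+t)^{-i-1}(I-A)^i\beta$. Its error is at most $2^{1-n}M(1+t)^{-2}$. So $n=O(L+\log\kappa)$ further products give the last bound in (20) for all these $t$.

The vector
$$f(1)\beta+\int_0^\infty\Big(\frac\beta{1+t}-\tilde x_t\Big)d\nu(t)$$
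is a linear combination of the computed vectors. By (1) and (20), it is within $Ce^{-L}$ of $f(A)\beta$. Increasing $L$ by a constant completes the proof. □

**Theorem 2.** *Let $f$ satisfy (1) and (2). There are $c,\kappa_0,\varepsilon_0>0$, depending only on $\theta$ and $f$, such that the following holds for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a randomized algorithm with at most $k$ products computes $f(A)\beta$ to accuracy $\varepsilon$ with probability at least $2/3$, for every matrix $A$ with $\mathcal W(A)\subset\Omega_\kappa$ and every unit vector $\beta$. Then $k\ge c\,\mathcal C(\kappa,\log(1/\varepsilon))$.*

**Proof.** By Lemma 6, the random matrix of Lemma 8 always belongs to the class. If $k$ were smaller than the stated bound, the algorithm would fail on this random input with probability at least $0.9$. It would then fail with at least that probability on some fixed input. □

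**Theorem 3.** *Let $f$ satisfy (1) and (2). There are $c,\kappa_0,\varepsilon_0>0$, depending only on $\theta$ and $f$, such that the following holds for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$. Every deterministic algorithm that computes $\beta^*f(A)\beta$ to accuracy $\varepsilon$, for all $A$ with $\mathcal W(A)\subset\Omega_\kappa$ and all unit vectors $\beta$, needs at least $c\,\mathcal C(\kappa,\log(1/\varepsilon))$ products in the worst case.*

**Proof.** The function $f_0(w)=-\int_1^2(w+t)^{-1}dt$ satisfies (1) and (2). Take $(\hat A,\hat\beta)$ from Lemma 8 for $f_0$, with $L/3$ in place of $L$.

Suppose that the algorithm uses at most $k$ products. Run it on $\hat A\oplus\hat A^*$ and $\beta=(\hat\beta,\hat\beta)/\sqrt2$. This takes at most $2k$ products with $\hat A$ or $\hat A^*$. Let $\mathcal S$ be the span of the vectors to which they are applied, and let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. By Lemma 6, the matrices
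$$A_\pm=\begin{pmatrix}\hat A&0\\\pm\sin\theta\,\Pi&\hat A^*\end{pmatrix}$$
have their numerical ranges in $\Omega_\kappa$. They and their adjoints give the same answers as $\hat A\oplus\hat A^*$ and its adjoint to all the queries. The algorithm therefore returns the same number for both. By (1),
$$2\varepsilon\ge|\beta^*f(A_+)\beta-\beta^*f(A_-)\beta|=\sin\theta\int_0^\infty\|\Pi(\hat A+t)^{-1}\hat\beta\|^2d\nu(t).$$
By (2) and the Cauchy–Schwarz inequality, for small $\varepsilon$,
$$\operatorname{dist}(f_0(\hat A)\hat\beta,\mathcal S)\le C\sqrt\varepsilon\le e^{-L/3}.$$
This holds for every realization of $(\hat A,\hat\beta)$. Lemma 8 forces $2k>c\,\mathcal C(\kappa,L/3)\ge(c/9)\,\mathcal C(\kappa,L)$. □

**Remark 1.** Lemma 2 with $A_0=A$ computes $A^{-1}\beta$ and $\beta^*A^{-1}\beta$ with $O(\sqrt\kappa L)$ products. By Theorem 2, $\log(A)\beta$ and $A^{-1/2}\beta$ cost more by a factor of order at least $\min\{L,\kappa^\alpha\}^{\theta/\pi}$. By Theorem 3, the same is true of $\beta^*\log(A)\beta$ for deterministic algorithms. This reverses the ordering of the two bilinear forms observed in [1] for symmetric matrices.

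**Remark 2.** The extra factor is caused by nonnormality. In the proof of Theorem 1, treat each shift with $1+t<2^J$ by Lemma 2 instead, taking $\lambda=1+t$, $\Lambda=\kappa+t$ and $\delta=e^{-L}/(1+t)$. After integration, $f(A)$ is approximated within $Ce^{-L}$, on the whole class, by one polynomial in $A$ and $A^*$ of degree $d=O(\sqrt\kappa L)$. If $A$ is normal, this polynomial can be written as $\sum_iA^iq_i(A^*)$ and applied by Horner's rule with $2d$ products. For general $A$, Theorem 2 shows that it cannot be applied with $O(\sqrt\kappa L)$ products.

**Remark 3.** All three theorems also hold for real data and products with $A$ and $A^T$. The algorithm is real when $A$ and $\beta$ are real. For the lower bounds, regard a complex matrix $A$ as a real matrix of twice the size. This matrix is unitarily similar to $A\oplus\bar A$, so it stays in the class, and each real product is one complex product. The difference of bilinear forms used in Theorem 3 is real, so it is unchanged.

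## 4. Examples

The following comparisons are analytic. The constants have not been optimized, and we make no claim about running times.

**Example 1.** Table 1 lists the orders of the costs for $\log(A)\beta$ in the range $L\le\kappa^\alpha$.

**Table 1.** Orders of the numbers of products for three angles.

| $\theta$ | Polynomial in $A$ | Separate shifted solves | Optimal |
|---|---|---|---|
| $\pi/6$ | $\kappa^{3/5}L$ | $\kappa^{1/2}L^2$ | $\kappa^{1/2}L^{7/6}$ |
| $\pi/4$ | $\kappa^{2/3}L$ | $\kappa^{1/2}L^2$ | $\kappa^{1/2}L^{5/4}$ |
| $\pi/3$ | $\kappa^{3/4}L$ | $\kappa^{1/2}L^2$ | $\kappa^{1/2}L^{4/3}$ |

The two earlier bounds meet at $L=\kappa^{\alpha-1/2}$. There the optimal order is smaller than both by the factor $\kappa^{\theta/(2\pi)}$.

**Example 2.** Let $A$ represent a bounded coercive second-order elliptic form in an $L^2$-orthonormal basis of a finite element space. Assume a quasi-uniform mesh of width $\Delta$ and a fixed polynomial degree. After a fixed scaling, $\mathcal W(A)\subset\Omega_\kappa$, with $\theta$ independent of $\Delta$ and $\kappa=O(\Delta^{-2})$. Theorem 1 computes $A^{-1/2}\beta$ with $O(\Delta^{-1}L^{1+\theta/\pi})$ products. The dependence on the mesh is the same as in the Lanczos bound for a symmetric problem, whereas polynomial approximation on $\Omega_\kappa$ gives $O(\Delta^{-2\alpha}L)$.

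## 5. Concluding Remarks

For a fixed angle $\theta$ and all large $\kappa$ and $L=\log(1/\varepsilon)$, computing $\log(A)\beta$ or $A^\eta\beta$ for sectorial matrices takes
$$\Theta\big(\sqrt\kappa\,L\,\min\{L,\kappa^\alpha\}^{\theta/\pi}\big)$$
products with $A$ and $A^*$ in the worst case. The bound $\kappa^\alpha L$ from complex polynomial approximation has the optimal order only when $L$ is at least of order $\kappa^\alpha$.

Several questions remain. Our hard matrices have dimension at least exponential in the number of products, and we do not know whether polynomial dimension suffices. The lower bound for bilinear forms is proved only for deterministic algorithms. We have also not tracked how the constants depend on $\theta$, or studied the recurrence (3) in floating-point arithmetic.
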